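# Optimal integrality gaps for semidefinite relaxations of the minimum majority problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum majority problem, the input is a matrix $A\in\{-1,1\}^{m\times n}$, and the goal is to find a smallest multiset of columns whose sum is positive in every row. A fractional solution of value $k$ can be rounded to an integer solution of value about $2k^2\ln m$. Long showed that, after $r$ rounds of Lovász-Schrijver or Sherali-Adams tightening, the value can be $k$ while the integer optimum is $\Omega((k/(r+1))^2\ln m)$.

We remove the loss in $r$, obtain the optimal constant, and treat stronger relaxations. The integer optimum can be $(2-\varepsilon)k^2\ln(m/k^2)$ after $\Omega(\varepsilon k)$ levels of the Lasserre hierarchy, even when the budget $\sum_j x_j\le k$ is lifted with the other constraints. This number of levels is optimal up to an absolute constant factor. If the budget is not lifted, the gap holds at every level. When the columns have costs, a gap of $(2-\varepsilon)k^2\ln m$ holds for every semidefinite relaxation of size $n^{o(k)}$, while size $n^{O(k)}$ eliminates it. All results are unconditional.

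## 1 Introduction

Let $A\in\{-1,1\}^{m\times n}$ record which of $n$ classifiers are correct on which of $m$ examples. The minimum majority problem asks for the smallest multiset of classifiers whose vote is correct on every example. Its value $\mathrm{opt}(A)$ is the least $\sum_jx_j$ over nonnegative integer vectors with $A\mathbf x\ge\mathbf 1$.

Boosting [13] and randomized rounding [20] find solutions of size $O(\mathrm{opt}^2\log m)$. In fact, any fractional solution of value $k$ can be rounded to size about $2k^2\ln m$. How large must a relaxation be before it supports a better guarantee?

The closest earlier work is that of Long [21, Theorems 5 and 11], on the semidefinite Lovász-Schrijver (LS) and the Sherali-Adams (SA) hierarchies. For large $k>5(r+1)$ and $m\ge k^3/(r+1)^2$, Long constructs matrices with $\mathrm{poly}(k,\ln m)$ columns whose level-$r$ value is at most $k$, but for which
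$$\mathrm{opt}(A)=\Omega\left(\frac{k^2\ln m}{(r+1)^2}\right).$$
This matches rounding up to a constant factor when $r$ is constant, and the proof gives the constant $1/43$. It yields no gap once $r\ge\sqrt{k\ln m}$, and it does not cover the Lasserre hierarchy.

We prove three gap theorems, for fixed $\varepsilon>0$ and large $k$.

* **Lasserre relaxations with a budget (Theorem 5).** For $m\ge k^{2+\varepsilon}$, the system $A\mathbf x\ge\mathbf 1$, $\sum_jx_j\le k$ can survive $\Omega(\varepsilon k)$ levels although $\mathrm{opt}(A)\ge(2-\varepsilon)k^2\ln(m/k^2)$. There are still only $\mathrm{poly}(k,\ln m)$ columns. Even a vote with nonnegative real weights needs this many voters.
* **Every level (Theorems 4 and 5).** If the budget is not lifted, as in [21], the same gap holds at every level $r$ of the Lasserre, LS and SA hierarchies, with $O(r^2k^2\ln m)$ columns.
* **All semidefinite relaxations (Theorem 12).** For $k\le n^{\Omega(1)}$, there is an $n\times n$ matrix on which every semidefinite relaxation of size $n^{\delta k}$ has a gap of $k$ versus $(2-\varepsilon)k^2\ln n$, for some positive integer column costs. Here $\delta>0$ depends only on $\varepsilon$.

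Section 6 gives matching upper bounds. In particular, surviving $r$ levels with a budget implies $\mathrm{opt}(A)\le2k(k-r)\ln m+k$. So, when $k\to\infty$ and $\ln m/\ln k\to\infty$, the worst case is $(2-o(1))k^2\ln m$ if and only if $r=o(k)$. For a small fixed ratio $r/k$, it is $(2-\Theta(r/k))k^2\ln m$. We do not determine the worst case when $r/k$ is close to 1, or when $m\le k^{2+o(1)}$.

**Other Related Work.** Klein and Young [14] and Grønlund, Larsen and Mathiasen [11] bound the number of voters needed to approximate the best margin. These results concern the basic linear program. The effect of lifting the objective was studied for set cover in [7].

Lee, Raghavendra and Steurer [19] first transferred Lasserre lower bounds to arbitrary semidefinite programs. Exponential size bounds were obtained recently for matching by OpenAI [22], and for constraint satisfaction by Kothari and Lin [15] (see also [8]). Our Lemma 14 is a transfer result of this kind. We prove the large-alphabet form that we need, and claim no priority for such results.

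**Techniques.** Our columns are local views of a labeling of the edges of a sparse graph. A typical row makes the two endpoints of each edge of a matching cast opposite votes whenever they agree on its label. The votes of a consistent labeling therefore cancel exactly. We allow only views among which every small collection is highly inconsistent, so that its votes fluctuate like independent signs. A similar amplification appears in the discrepancy hardness proof of Charikar, Newman and Nikolov [6].

Inconsistency follows from the $\ell_1$ property of lossless expanders due to Berinde et al. [4]. As in work of Austrin and Håstad [1], the allowed views nevertheless support distributions with bounded independence. We turn these into a Lasserre solution by the closure and orthogonalization method of Barak, Chan and Kothari [2] and Kothari, Mori, O'Donnell and Witmer [16]. Having independence to spare makes this step short.

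## 2 Preliminaries

Let $\mathrm{opt}_L(A)$ be the least $\|\mathbf x\|_1$ over real $\mathbf x\ge\mathbf 0$ with $A\mathbf x\ge\mathbf 1$. Let $\mathrm{sp}(A)$ be the least number of nonzero entries of such a vector. Clearly $\mathrm{sp}(A)\le\mathrm{opt}(A)$.

Consider affine constraints $g_i\ge0$ on 0/1 variables, and reduce polynomials using $x_j^2=x_j$. A *level-$r$ Lasserre solution* is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $2r+2$ such that
$$\tilde{\mathbf E}[1]=1,\qquad\tilde{\mathbf E}[f^2]\ge0\ \ (\deg f\le r+1),\qquad\tilde{\mathbf E}[g_if^2]\ge0\ \ (\deg f\le r).$$
The point $\tilde{\mathbf E}[\mathbf x]$ then survives $r$ rounds of LS and of SA [18]. The formulations in [21] have further 0/1 variables that encode multiplicities. Our gaps carry over by setting those variables to zero.

For $\Sigma=\mathbb F_2^b$ and $\alpha,z\in\Sigma^M$, put $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$. Let $|\alpha|$ be the number of the $M$ components of $\alpha$ that are nonzero. A function on $\Sigma^M$ has *degree at most $r$* if it is a linear combination of the $\chi_\alpha$ with $|\alpha|\le r$. A distribution is *$t$-wise uniform* if any $t$ components are uniform on $\Sigma^t$. Expectations are uniform unless stated otherwise.

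**Lemma 1 ([12])** *A sum of $\ell$ independent $[-1,1]$-valued random variables falls $\eta$ or more below its mean with probability at most $\exp(-\eta^2/(2\ell))$.*

**Lemma 2 ([5])** *Consider a family of events in a finite probability space, each of probability at least $\theta$, that cuts out at most $\Pi$ different subsets of any $2\ell$ points. If $\ell\ge8/\theta$, then $\ell$ independent samples miss some event of the family with probability at most $2\Pi\,2^{-\theta\ell/2}$. For homogeneous halfspaces in $\mathbb R^\kappa$, one may take $\Pi=(2\ell+1)^\kappa$.*

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms, and "psd" for positive semidefinite.

**Lemma 3** *(a) ([25]) If $X_1,\dots,X_N$ are independent symmetric matrices of order $R$, with mean zero and $\|X_i\|\le2$, then $\mathbf{Pr}(\|\frac1N\sum_iX_i\|\ge\eta)\le2R\exp(-N\eta^2/32)$.*

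*(b) ([23]) If $W$ and $W'$ are psd, then $\|W^{1/2}-W'^{1/2}\|_F^2\le\|W-W'\|_*$.*

## 3 Gaps when the budget is not lifted

We begin with the setting of [21]. Here, repeating columns makes any given level almost as weak as the linear program. The phenomenon is related to the minimum knapsack gaps of [17], and our interpolation nodes follow Špalek [24].

**Theorem 4** *Let $k,r\ge1$ be integers, let $\eta>0$, and suppose $\mathrm{opt}_L(A)\le k$. There is a matrix $A'$ with $O_\eta(r^2k^2\ln(2m))$ columns, each a column of $A$, such that $A'\mathbf x\ge\mathbf 1$ has a level-$r$ Lasserre solution with $\tilde{\mathbf E}[\sum_jx_j]\le(1+\eta)k$.*

Since $\mathrm{opt}(A')\ge\mathrm{opt}(A)$, applying this to the matrices of Theorem 5, with slightly smaller $k$ and $\varepsilon$, gives the second result of the introduction.

**Proof:** It suffices to obtain $(1+O(\eta))k$ for small $\eta$. Let $T=\lceil2k\eta^{-2}\ln(2m)\rceil$ and $T'=(1-\eta)T$. Draw $Tk$ columns independently, in proportion to an optimal fractional solution. By Lemma 1, some outcome has all row sums at least $T'$. Let $A'$ consist of $1+br^2$ copies of this block of columns, where $b=\lceil1/\eta\rceil$.

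Put $j_i=1+bi^2$ for $0\le i\le r$. Lagrange interpolation gives $g(0)=\sum_ic_ig(j_i)$ for every polynomial $g$ of degree at most $r$, where
$$c_0=\prod_{i=1}^r\Big(1+\frac1{bi^2}\Big),\qquad|c_i|=\frac{2c_0\,(r!)^2}{j_i\,(r-i)!\,(r+i)!}\le\frac{2c_0}{bi^2}\quad(i\ge1).$$
Hence $\|\mathbf c\|_1=1+O(\eta)$.

With probability $\pi_i=\|\mathbf c\|_1|c_i|/(T'j_i-1)$, let $\mathbf x$ select a uniformly random set of $j_i$ whole blocks. These probabilities sum to less than 1. With the remaining probability, let $\mathbf x=\mathbf 0$. Take $\tilde{\mathbf E}$ to be the expectation under this distribution. It is nonnegative on squares, and
$$\tilde{\mathbf E}\Big[\sum_jx_j\Big]\le\frac{\|\mathbf c\|_1^2\,Tk}{T'-1}=(1+O(\eta))k.$$

If $\deg f\le r$, the average $g(j)$ of $f$ over selections of $j$ blocks is a polynomial of degree at most $r$ in $j$. For any row $\mathbf a$, the Jensen and Cauchy-Schwarz inequalities give
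$$\tilde{\mathbf E}[(\mathbf a\cdot\mathbf x-1)f^2]\ge-g(0)^2+\|\mathbf c\|_1\sum_i|c_i|\,g(j_i)^2\ge0.\qquad∎$$

This solution mixes the empty vote with very large ones, so lifting the budget excludes it. We turn to that stronger relaxation next.

## 4 Gaps for Lasserre relaxations with a budget

### 4.1 Statement of gap theorem

Let $c=10^{-5}$. We have not optimized this constant.

**Theorem 5** *For every $\varepsilon\in(0,1]$ there are $k_0$ and $C$ with the following property. For all integers $k\ge k_0$ and $m\ge k^{2+\varepsilon}$, there is $A\in\{-1,1\}^{m\times n}$ with $n\le(k\ln m)^C$ such that the system*
$$A\mathbf x\ge\mathbf 1,\qquad\sum_jx_j\le k$$
*has a Lasserre solution of level at least $c\varepsilon k$, but*
$$\mathrm{opt}(A)\ge\mathrm{sp}(A)\ge(2-\varepsilon)k^2\ln(m/k^2).$$

### 4.2 Setup

Define the constants
$$\tau=\lceil20/\varepsilon\rceil,\qquad\Delta=30\tau^2,\qquad t=6\tau,\qquad h=2\tau+1.$$
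Let $K$ be the largest even integer with $K+h\le k-1$, and put
$$L=\ln(m/k^2),\qquad d=\lfloor(2-\varepsilon)k^2L\rfloor,\qquad s=\frac K{700\tau},\qquad r=\lfloor s/4\rfloor-1.$$
Let $Q=2^b$ be the least power of two with $Q\ge d^2$, and let $\Sigma=\mathbb F_2^b$.

Throughout, $k$ is large in terms of $\varepsilon$. Asymptotic estimates may depend on $\varepsilon$ but are uniform in $m$. Note that $r\ge c\varepsilon k$ and $L\ge(\varepsilon/3)\ln m$.

**Lemma 6** *There is a bipartite multigraph $(V,E)$ on $K$ vertices, whose edges are partitioned into perfect matchings $E_1,\dots,E_\Delta$, in which any $\ell\le s$ vertices span at most $\tau\ell$ edges.*

**Proof:** Choose the matchings independently at random. For a set $U$ of $\ell$ vertices, reveal the partners of its left vertices one at a time. There are at most $\Delta\ell$ steps, and each lands in $U$ with conditional probability at most $4\ell/K$. So some set of size $\ell$ fails with probability at most
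$$\binom K\ell\binom{\Delta\ell}{\tau\ell}\Big(\frac{4\ell}K\Big)^{\tau\ell}\le\left[\frac{eK}\ell\Big(\frac{120e\tau\ell}K\Big)^\tau\right]^\ell\le\big(120e^2\tau\,2^{1-\tau}\big)^\ell\le4^{-\ell}.$$
The sum over $\ell\ge1$ is less than 1. ∎

Fix this graph, and let $M=|E|=K\Delta/2$. Write $E(v)$ and $E(U)$ for the edges incident to a vertex $v$ or to a set $U$. Let $\mathrm{sg}(v)$ be $1$ on the left side and $-1$ on the right.

A *view* over an alphabet $\Gamma$ is a pair $(v,\sigma)$ with $\sigma\in\Gamma^{E(v)}$. For a vector $\mathbf y$ indexed by views, define
$$(B\mathbf y)_{e,\zeta}=\sum_{(v,\sigma):\ e\in E(v),\ \sigma_e=\zeta}\mathrm{sg}(v)\,y_{v,\sigma}\qquad(e\in E,\ \zeta\in\Gamma).$$
This is the difference between the weights that the two ends of $e$ give to the label $\zeta$. Call $\mathbf y\ge\mathbf 0$ *discordant* if it has at most $d$ nonzero entries and
$$\|B\mathbf y\|_1\ge(1-2/\tau)\,\Delta\,\|\mathbf y\|_1.$$

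**Lemma 7** *There are sets $\mathcal C_v\subseteq\Sigma^{E(v)}$, each of size at most $Q^{2t+1}$, such that*

*(a) each $\mathcal C_v$ supports a $t$-wise uniform distribution $\mu_v$, and*

*(b) every $\mathbf y\ge\mathbf 0$ supported on at most $d$ views $(v,\sigma)$ with $\sigma\in\mathcal C_v$ is discordant.*

We call the views with $\sigma\in\mathcal C_v$ *allowed*.

**Proof:** Form each $\mathcal C_v$ from $Q^{2t+1}$ independent uniform draws.

(a) There are $\kappa\le(\Delta Q)^t$ characters on $\Sigma^{E(v)}$ with $1\le|\alpha|\le t$. Any nonzero $g$ in their span has mean zero, so
$$\|g\|_\infty\le\kappa\,\mathbf E|g|\le2\kappa\,\|g\|_\infty\,\mathbf{Pr}(g<0).$$
Thus $\mathbf{Pr}(g\le0)\ge1/(2\kappa)$. By Lemma 2, the probability that some such $g$ is positive on all of $\mathcal C_v$ is at most $\exp(O(Q^t\ln Q)-\Omega(Q^{t+1}))=o(1/K)$. If there is no such $g$, the separating hyperplane theorem gives a distribution on $\mathcal C_v$ under which all these characters have mean zero. That distribution is $t$-wise uniform.

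(b) A draw $\sigma$ for $v$ occupies the $\Delta$ pairs $(e,\sigma_e)$. In a list of $\ell\le d$ draws, call an occupation a *repeat* if an earlier draw occupies the same pair. The number of repeats does not depend on the order of the list. Given the earlier symbols, each symbol causes a repeat with probability at most $d/Q\le Q^{-1/2}$. So the probability that some $\ell$ draws have at least $\Delta\ell/\tau=30\tau\ell$ repeats is at most
$$\big(KQ^{2t+1}\,2^\Delta\,Q^{-15\tau}\big)^\ell\le(2^\Delta/Q)^\ell.$$
These bounds sum to $o(1)$. Fix an outcome that satisfies (a) and has no such list.

Given $\mathbf y$, choose one draw for each view in its support, and list them by decreasing weight. For every $\ell$, the first $\ell$ draws have at most $\Delta\ell/\tau$ repeats. By summation by parts, repeats carry total weight at most $(\Delta/\tau)\|\mathbf y\|_1$. Now $|(B\mathbf y)_{e,\zeta}|$ is at least the weight of the first occupant of $(e,\zeta)$ minus the weights of the later ones. Summing over pairs gives $\|B\mathbf y\|_1\ge(\Delta-2\Delta/\tau)\|\mathbf y\|_1$. ∎

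### 4.3 The hit probability

As in [21], a row $\mathbf a$ *hits* $\mathbf x$ if $\mathbf a\cdot\mathbf x\le0$. The constant 2 comes from the following tail bound, proved by a standard change of measure.

**Lemma 8** *Let $\mathbf b$ be a real vector with at most $d$ nonzero entries, let $0<\gamma\le1/2$, and let $\xi$ be a vector of independent uniform signs. Then*
$$\mathbf{Pr}(\xi\cdot\mathbf b\le-\gamma\|\mathbf b\|_1)\ge\tfrac1{24}\exp\Big(-\tfrac12(1+\gamma^2)\gamma^2d-7\gamma\sqrt d\Big).$$

**Proof:** By symmetry, we may assume that $\mathbf b\in\mathbb R^d$ is nonnegative and nonzero, and bound the probability that $X=\sum_ib_i(\xi_i-\gamma)$ is nonnegative. Let primes refer to the measure under which the signs are independent with mean $\gamma$.

We have $\mathbf E'(\xi_i-\gamma)^4=(1-\gamma^2)(1+3\gamma^2)\le3(1-\gamma^2)^2$. Hence $\mathbf E'X^4\le3(\mathbf E'X^2)^2$, and Hölder's inequality gives $(\mathbf E'|X|)^2\ge\mathbf E'X^2/3$. Since $\mathbf E'X=0$, Cauchy-Schwarz gives $(\mathbf E'|X|)^2\le4\,\mathbf E'X^2\cdot\mathbf{Pr}'(X\ge0)$. So $\mathbf{Pr}'(X\ge0)\ge1/12$.

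The log likelihood ratio is $\Lambda=\sum_i\ln(1+\gamma\xi_i)$. It satisfies
$$\mathbf E'\Lambda=d\sum_{j\ge1}\frac{\gamma^{2j}}{2j(2j-1)}\le\tfrac12(1+\gamma^2)\gamma^2d,\qquad\mathbf{Var}'\Lambda\le2\gamma^2d.$$
By Chebyshev's inequality, the event that $X\ge0$ and $\Lambda\le\mathbf E'\Lambda+7\gamma\sqrt d$ has primed probability at least $1/24$. The uniform probability of each point is $e^{-\Lambda}$ times its primed probability, which gives the claim. ∎

We now define an $m$-row matrix $A_\Gamma$. It has a column for each view over $\Gamma$, and $h$ further columns called *anchors*.

* There are $K$ *balance rows*. Order $V$ cyclically. For each cyclic interval of $(K+h+1)/2$ vertices, one row is $1$ on the views at those vertices and $-1$ on all other columns.
* There are $m-K$ independent *test rows*. For each, choose a uniform $i\in\{1,\dots,\Delta\}$ and independent uniform signs $\xi_{e,\zeta}$, for $e\in E_i$ and $\zeta\in\Gamma$. The entry at $(v,\sigma)$ is $\mathrm{sg}(v)\,\xi_{e,\sigma_e}$, where $e$ is the edge of $E_i$ at $v$. The anchor entries are an independent random cyclic shift of a fixed sign vector with sum 1.

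For a labeling $z\in\Gamma^E$, let $\mathbf x^z$ be the 0/1 vector that selects all anchors and the views $(v,z_{E(v)})$. In a test row, the views at the two ends of each edge of $E_i$ cancel. In a balance row, the views contribute $h+1$ and the anchors $-h$. Therefore
$$A_\Gamma\mathbf x^z=\mathbf 1,\qquad\|\mathbf x^z\|_1=K+h.\tag1$$

**Lemma 9** *If $|\Gamma|\le m^5$, the test rows can be chosen so that every $\mathbf x\ge\mathbf 0$ with a discordant view part is hit by some row of $A_\Gamma$.*

**Proof:** Let $\mathbf x$ have a discordant view part $\mathbf y$ and anchor part $\mathbf u$. Suppose that no balance row hits it. Adding the balance rows gives $K\|\mathbf u\|_1<(h+1)\|\mathbf y\|_1$.

Consider one test row. With probability at least $1/h$, the anchors contribute at most their mean, which is $\|\mathbf u\|_1/h\le(1+1/h)\|\mathbf y\|_1/K$. The views contribute $\xi\cdot\mathbf b$, where $\mathbf b$ is the part of $B\mathbf y$ indexed by $E_i$. This vector has at most $d$ nonzero entries. With probability at least $1/\Delta$, it satisfies $\|\mathbf b\|_1\ge(1-2/\tau)\|\mathbf y\|_1$. When both events occur, the row hits $\mathbf x$ provided that
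$$\xi\cdot\mathbf b\le-\gamma\|\mathbf b\|_1,\qquad\text{where }\gamma=\frac{1+1/h}{(1-2/\tau)K}\le\frac1{(1-\varepsilon/8)K}.$$
Since $K/k\to1$,
$$\frac{\gamma^2d}2\le(1+o(1))\frac{1-\varepsilon/2}{(1-\varepsilon/8)^2}\,L\le(1-\varepsilon/4+o(1))L.$$
By Lemma 8, and because $L\to\infty$, a test row hits $\mathbf x$ with probability at least $\theta=e^{-(1-\varepsilon/5)L}$.

Apply Lemma 2 to the events $\{\mathbf a:\mathbf a\cdot\mathbf x\le0\}$ for all such $\mathbf x$. Each $\mathbf x$ has at most $d+h$ nonzero entries among $m^{O(1)}$ columns, so $\ln\Pi=O(d\ln m)=O(k^2L^2)$. On the other hand, $\theta(m-K)\ge k^2e^{\varepsilon L/5}/2$. The failure probability is therefore less than 1. ∎

From now on, $A_\Gamma$ denotes a matrix with this property.

### 4.4 A protection lemma

Call a function of $z\in\Sigma^E$ *$j$-local* if it is a sum of functions, each depending only on $z_{E(U)}$ for some set $U$ of at most $j$ vertices.

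**Lemma 10** *There is $D:\Sigma^E\to\mathbb R$, with $\mathbf E[D]=1$ and $|D|\le Q^{2M}$, such that*

*(a) $\mathbf E[D\,g\,1\{z_{E(v)}=\sigma\}]=0$ whenever $g$ is $2r$-local and $\sigma\notin\mathcal C_v$, and*

*(b) $\mathbf E[Dg^2]\ge0$ whenever $g$ is $(r+1)$-local.*

**Proof:** Let $\rho_v(z)=Q^\Delta\mu_v(z_{E(v)})$, and set
$$D=\sum_{U\subseteq V,\ |U|\le s}\ \prod_{v\in U}(\rho_v-1).$$
Then $|D|\le\prod_v(1+|\rho_v-1|)\le Q^{\Delta K}=Q^{2M}$.

For $F\subseteq E$, let $V(F)$ be the set of vertices all of whose edges lie in $F$. Call $F$ *$j$-closed* if every other vertex has at most $j$ edges in $F$. We claim that, if $F$ is $4\tau$-closed, $|V(F)|\le s$, and $g$ depends only on $z_F$, then
$$\mathbf E[Dg]=\mathbf E\Big[g\prod_{v\in V(F)}\rho_v\Big].\tag2$$

The terms of $D$ with $U\subseteq V(F)$ add up to the right side. For any other term, Lemma 6 gives a vertex $v\in U\setminus V(F)$ with at most $2\tau$ edges inside $U\setminus V(F)$. This vertex has at most $4\tau$ edges in $F$, and those include all its edges to $V(F)$. So all but at most $t=6\tau$ of its edges occur only in the factor $\rho_v-1$. Averaging over them gives zero, by $t$-wise uniformity. This proves (2).

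Taking $F=\emptyset$ gives $\mathbf E[D]=1$. It follows that the right side of (2) is an expectation under a probability distribution.

Next, every $S\subseteq V$ with $|S|\le s/2$ lies in a set $U$ such that
$$|U|\le2|S|,\qquad E(U)\text{ is }2\tau\text{-closed},\qquad V(E(U))=U.\tag3$$
To find $U$, start with $S$ and repeatedly add a vertex that has more than $2\tau$ edges into the current set. If $S\ne\emptyset$ and $|S|$ additions occurred, then $2|S|$ vertices would span more than $2\tau|S|$ edges, contrary to Lemma 6.

For (a), consider one summand of $g$. Let $S$ consist of its vertices together with $v$, so that $|S|\le2r+1\le s/2$. Take $U$ as in (3), and apply (2) to $F=E(U)$. The result is zero, because $\rho_v$ vanishes when $z_{E(v)}=\sigma$.

For (b), let $\mathcal F$ be the family of $2\tau$-closed sets $F$ with $|V(F)|\le s/2$. It is closed under intersection. Let $\mathcal H_F$ be the space of functions of $z_F$, and put $\langle f,g\rangle=\mathbf E[Dfg]$. By (2), this form is psd on $\mathcal H_F$ for each $F\in\mathcal F$.

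Let $\mathcal H_F^\circ$ consist of the members of $\mathcal H_F$ that are orthogonal to $\mathcal H_I$ for every $I\in\mathcal F$ with $I\subsetneq F$. By orthogonal projection and induction on $|F|$, the space $\mathcal H_F$ is the sum of the spaces $\mathcal H_I^\circ$ with $I\in\mathcal F$ and $I\subseteq F$. Since $r+1\le s/4$, (3) lets us write any $(r+1)$-local function as $g=\sum_{F\in\mathcal F}g_F$, with $g_F\in\mathcal H_F^\circ$.

Take distinct $F,F'\in\mathcal F$, named so that $I=F\cap F'\ne F$. Because $4\tau<\Delta$, we have $V(F\cup F')=V(F)\cup V(F')$, and $F\cup F'$ is $4\tau$-closed. So (2) applies to $F\cup F'$. The density there is a function of $z_F$ times a function of $z_{F'}$. Under that distribution, $z_F$ and $z_{F'}$ are therefore conditionally independent given $z_I$.

Hence the conditional expectation of $g_{F'}$ given $z_F$ can be taken in $\mathcal H_I$, and so $\langle g_F,g_{F'}\rangle=0$. We conclude that $\mathbf E[Dg^2]=\sum_F\langle g_F,g_F\rangle\ge0$. ∎

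### 4.5 Putting it together

**Proof (of Theorem 5):** Since $Q\le m^5$, the matrix $A_\Sigma$ exists. Let $A$ consist of its anchors and allowed views. Then $n\le KQ^{2t+1}+h=(k\ln m)^{O(1)}$. Lemmas 7(b) and 9 give $\mathrm{sp}(A)\ge d+1$, which is the required lower bound.

Let $\bar{\mathbf x}^z$ be the restriction of $\mathbf x^z$ to the columns of $A$, and define
$$\tilde{\mathbf E}[f]=\mathbf E_z[D(z)f(\bar{\mathbf x}^z)].$$
Each coordinate of $\bar{\mathbf x}^z$ is 0/1-valued and 1-local. Thus $\tilde{\mathbf E}$ respects $x_j^2=x_j$. By Lemma 10, $\tilde{\mathbf E}[1]=1$, and $\tilde{\mathbf E}[f^2]\ge0$ for $\deg f\le r+1$.

By (1), both $\mathbf a\cdot\bar{\mathbf x}^z-1$, for any row $\mathbf a$, and $\|\bar{\mathbf x}^z\|_1-K-h$ are linear combinations of indicators of views that are not allowed. So, for $\deg f\le r$, Lemma 10(a) gives
$$\tilde{\mathbf E}[(\mathbf a\cdot\mathbf x-1)f^2]=0,\qquad\tilde{\mathbf E}\Big[\Big(k-\sum_jx_j\Big)f^2\Big]=(k-K-h)\,\tilde{\mathbf E}[f^2]\ge0.\qquad∎$$

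## 5 Gaps for arbitrary semidefinite relaxations

### 5.1 Definition of the relaxations and statement of gap theorem

**Definition 11** *A semidefinite relaxation of size $R$ for $A$ is a set $\mathcal K\subseteq\mathbb R^n$ that contains every $\mathbf x\in\{0,1\}^n$ with $A\mathbf x\ge\mathbf 1$, and that is an affine image of the set of psd matrices of order $R$ in some affine subspace.*

Diagonal matrices give linear programs as a special case. The relaxation may depend on $A$ in any way, so it could simply include the inequality $\sum_jx_j\ge\mathrm{opt}(A)$. As is usual for extended formulations (see [3]), we therefore choose the column costs after the relaxation.

**Theorem 12** *For every $\varepsilon\in(0,1]$ there are $k_0,C,\delta>0$ with the following property. For all integers $k\ge k_0$ and $n\ge k^C$, there is $A\in\{-1,1\}^{n\times n}$ such that, for every semidefinite relaxation $\mathcal K$ of size at most $n^{\delta k}$, there is a vector $\mathbf w$ of positive integer costs for which*

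* *some $\mathbf x\in\mathcal K$ has $\mathbf w\cdot\mathbf x\le k$, but*
* *every nonnegative integer $\mathbf x$ with $A\mathbf x\ge\mathbf 1$ has $\mathbf w\cdot\mathbf x\ge(2-\varepsilon)k^2\ln n$.*

### 5.2 A lifting lemma

We use the standard link between relaxations and factorizations.

**Lemma 13 ([9, 10])** *Let $\mathcal K$ have size $R$, let $\mathbf x^p$ be points of $\mathcal K$, and let $\ell_\phi$ be affine functions that are nonnegative on $\mathcal K$. Then there are psd matrices $P_p,Z_\phi$ of order $R+1$ with $\ell_\phi(\mathbf x^p)=\mathrm{Tr}(P_pZ_\phi)$.*

**Proof:** Pass to the smallest face of the psd cone that contains all feasible matrices. This face is a psd cone of order at most $R$, in which the program is strictly feasible. By duality, the value of $\ell_\phi$ at the image of a feasible $Y$ equals $\mathrm{Tr}(YZ)+\beta$, for some psd $Z$ and $\beta\ge0$ that depend only on $\phi$. Use the factors $\mathrm{diag}(Y,1)$ and $\mathrm{diag}(Z,\beta)$. ∎

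Let $[N]=\{1,\dots,N\}$. A *table* $\phi$ is a list of functions $\phi_1,\dots,\phi_M:[N]\to\Sigma$. For $p\in[N]^M$, write $\phi(p)=(\phi_e(p_e))_e\in\Sigma^M$.

**Lemma 14** *Let $H\ge1$, $r\le M$ and $N^{1/4}\ge\max\{Q,100M\}$. Let $f:\Sigma^M\to[0,H]$. Suppose that $|D|\le Q^{2M}$, that $\mathbf E[Df]\le-1$, and that $\mathbf E[Dg^2]\ge0$ for all $g$ of degree at most $r$. If psd matrices of order $R$ satisfy $f(\phi(p))=\mathrm{Tr}(P_pZ_\phi)$ for all $p$ and $\phi$, then*
$$R\ge\frac{N^{r/8}}{36H(2Q^2)^M}.$$

**Proof:** Put $\lambda=N^{1/4}$. We may assume that $R\le\lambda^M$. After restricting to the range of $\mathbf E_pP_p$ and changing basis, we may also assume that $\mathbf E_pP_p=I$. Then $\mathbf E_p\mathrm{Tr}P_p\le R$ and $\mathrm{Tr}Z_\phi=\mathbf E_pf(\phi(p))\le H$.

We will write $f$ as a sum of squares of functions with very small high-degree parts, treating one coordinate at a time. For a matrix-valued function $\Psi=\sum_\alpha\hat\Psi(\alpha)\chi_\alpha$ on $\Sigma^j$, define
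$$\Phi(\Psi)=\sum_\alpha\lambda^{|\alpha|}\|\hat\Psi(\alpha)\|_F^2.$$

*Claim.* For $0\le j\le M$ and each choice of $(p_1,\dots,p_j,\phi_{j+1},\dots,\phi_M)$, there is a function $\Psi$ on $\Sigma^j$, whose values are matrices with $R$ rows, such that
$$\Psi(z)\Psi(z)^T=\mathbf E_{\phi_1,\dots,\phi_j}\big[Z_\phi\ \big|\ \phi_e(p_e)=z_e\text{ for all }e\le j\big].\tag4$$
Moreover, the average of $\Phi(\Psi)$ over these choices is at most $(2^{j+1}-1)H$.

For $j=0$, take $\Psi=Z_\phi^{1/2}$. For the inductive step, fix $p_1,\dots,p_j$ and $\phi_{j+2},\dots,\phi_M$, and let $\omega=\phi_{j+1}$ vary. Stack the matrices $\lambda^{|\alpha|/2}\hat\Psi(\alpha)$ vertically to form $G(\omega)$, and put $W(\omega)=G(\omega)G(\omega)^T$. This matrix has order $RQ^j$ and trace $\Phi(\Psi)$. By (4) and Parseval's identity, its trace is always at most $\lambda^jH$.

We have $\Psi(z)=J_zG(\omega)$, where $J_z$ is the row of blocks $\lambda^{-|\alpha|/2}\chi_\alpha(z)I$. Note that $J_z$ does not depend on $\omega$. Let $\bar W=\mathbf E\,W(\omega)$ and $W_{i,\zeta}=\mathbf E[W(\omega)\mid\omega(i)=\zeta]$. For $p_{j+1}=i$, define
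$$\Psi_i(z,\zeta)=J_zW_{i,\zeta}^{1/2}.$$
Then $\Psi_i\Psi_i^T=J_zW_{i,\zeta}J_z^T$, which is (4) for $j+1$.

Expand $W_{i,\zeta}^{1/2}=\sum_{\beta\in\Sigma}Y_\beta\chi_\beta(\zeta)$. The block of rows of $Y_\beta$ indexed by $\alpha$ is $\lambda^{|\alpha|/2}\hat\Psi_i(\alpha,\beta)$. By Parseval's identity and Lemma 3(b),
$$\begin{aligned}\Phi(\Psi_i)&=\|Y_0\|_F^2+\lambda\sum_{\beta\ne0}\|Y_\beta\|_F^2\\&\le\mathrm{Tr}\bar W+\lambda\,\mathbf E_\zeta\|W_{i,\zeta}^{1/2}-\bar W^{1/2}\|_F^2\\&\le\mathrm{Tr}\bar W+\lambda\,\mathbf E_\zeta\|W_{i,\zeta}-\bar W\|_*.\end{aligned}\tag5$$

Choose symmetric matrices $O_{i,\zeta}$ of norm at most 1 with $\|W_{i,\zeta}-\bar W\|_*=\mathrm{Tr}(O_{i,\zeta}(W_{i,\zeta}-\bar W))$. Then
$$\mathbf E_{i,\zeta}\|W_{i,\zeta}-\bar W\|_*=\mathbf E_\omega\mathrm{Tr}(X(\omega)W(\omega)),\qquad\text{where }X(\omega)=\frac1N\sum_{i=1}^N\big(O_{i,\omega(i)}-\mathbf E_\zeta O_{i,\zeta}\big).$$
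We always have $\|X\|\le2$. By Lemma 3(a), $\|X\|\le1/\lambda$ except with probability $2RQ^je^{-\lambda^2/32}$. Averaging (5) over $i$ therefore gives
$$\mathbf E_i\Phi(\Psi_i)\le2\,\mathrm{Tr}\bar W+4\lambda^{3M}e^{-\lambda^2/32}H\le2\,\mathrm{Tr}\bar W+H,$$
where the last step uses $\lambda\ge100M$. Averaging over the fixed choices proves the claim.

Now take $j=M$. By Markov's inequality, some $p$ has both $\mathrm{Tr}P_p\le3R$ and $\Phi(\Psi)\le6\cdot2^MH$. By (4), $f(z)=\|P_p^{1/2}\Psi(z)\|_F^2$.

Let $\Psi_0$ be the part of $\Psi$ with $|\alpha|\le r$, and let $f_0=\|P_p^{1/2}\Psi_0\|_F^2$. This is a sum of squares of functions of degree at most $r$, so $\mathbf E[Df_0]\ge0$. By Cauchy-Schwarz,
$$\mathbf E|f-f_0|\le\|P_p\|\sqrt{\mathbf E\|\Psi-\Psi_0\|_F^2\cdot\mathbf E\|\Psi+\Psi_0\|_F^2}\le6R\,\lambda^{-r/2}\,\Phi(\Psi).$$
Hence $1\le\mathbf E[D(f_0-f)]\le36RH(2Q^2)^M\lambda^{-r/2}$, as required. ∎

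### 5.3 Putting it together

**Proof (of Theorem 12):** Use the setup of Section 4 with $m=n$, and let $C=320\Delta^2/(c\varepsilon)$. Since $n\ge k^C$,
$$d+1\ge(2-\varepsilon)(1-2/C)k^2\ln n\ge(2-2\varepsilon)k^2\ln n.$$
It is thus enough to prove the lower bound $d+1$, and then replace $\varepsilon$ by $\varepsilon/2$.

Let $N$ be the largest integer with $KN^\Delta+h\le n$. For large $k$, we have $N\ge n^{1/(2\Delta)}$ and $100M\le Q\le n^{5/C}\le N^{1/4}$. Let $A$ be $A_{[N]}$, padded to $n$ columns with columns of $-1$s.

Identify $E$ with $[M]$. A table $\phi$ maps each view $(v,\sigma)$ over $[N]$ to the view $(v,(\phi_e(\sigma_e))_{e\in E(v)})$ over $\Sigma$. Let $\mathbf w_\phi$ give cost 1 to the anchors and to the views whose image is allowed, and cost $d+1$ to all other columns.

Suppose that a nonnegative integer vector has cost at most $d$. It uses only columns of cost 1, and at most $d$ of them. Mapping its view part $\mathbf y$ by $\phi$, and adding weights that land on the same view, gives a vector $\mathbf y'$ with $\|\mathbf y'\|_1=\|\mathbf y\|_1$. By Lemma 7(b), $\mathbf y'$ is discordant. Also,
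$$(B\mathbf y')_{e,\zeta}=\sum_{i:\ \phi_e(i)=\zeta}(B\mathbf y)_{e,i},$$
so $\|B\mathbf y\|_1\ge\|B\mathbf y'\|_1$, and $\mathbf y$ is discordant too. By Lemma 9, the vector is infeasible. Thus, for every $\phi$, every integer solution costs at least $d+1$.

Now let $\mathcal K$ have size $R$, and suppose that $\mathbf w_\phi\cdot\mathbf x\ge k$ for all $\phi$ and all $\mathbf x\in\mathcal K$. By (1), $\mathcal K$ contains $\mathbf x^p$, padded with zeros, for every labeling $p\in[N]^M$. We have $\mathbf w_\phi\cdot\mathbf x^p-k=f(\phi(p))$, where
$$f(z)=K+h-k+d\cdot|\{v:z_{E(v)}\notin\mathcal C_v\}|.$$
Here $0\le f\le dK\le Q$. Lemma 10(a) gives $\mathbf E[Df]=K+h-k\le-1$. A function of degree at most $r$ is $r$-local, so Lemma 10(b) supplies the remaining hypothesis of Lemma 14. Lemmas 13 and 14 now give
$$R+1\ge N^{r/8}Q^{-4M}\ge n^{c\varepsilon k/(16\Delta)-10\Delta k/C}=n^{c\varepsilon k/(32\Delta)}.$$
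For $\delta=c\varepsilon/(64\Delta)$ and large $k$, this forces $R>n^{\delta k}$. ∎

## 6 Matching upper bounds

Conditioning followed by randomized rounding shows that the constant in Theorem 5 is optimal, and that its number of levels is optimal up to a constant factor.

**Theorem 15** *Let $0\le r<k$ be integers. If the system $A\mathbf x\ge\mathbf 1$, $\sum_jx_j\le k$ has a level-$r$ Lasserre solution, then $\mathrm{opt}(A)\le2k(k-r)\ln m+k$.*

**Proof:** Write $x_S=\prod_{j\in S}x_j$. Choose a largest $S$ with $|S|\le r$ and $\tilde{\mathbf E}[x_S]>0$, and put $y_j=\tilde{\mathbf E}[x_jx_S]/\tilde{\mathbf E}[x_S]$. Every monomial is its own square, so $\mathbf y\ge\mathbf 0$, $A\mathbf y\ge\mathbf 1$ and $\|\mathbf y\|_1\le k$. Also, $y_j=1$ for $j\in S$. If $|S|<r$, then $\mathbf y$ is the indicator of $S$, and $\mathrm{opt}(A)\le k$.

Otherwise, let $T=\lfloor2(k-r)\ln m\rfloor+1$. Take $T$ copies of $S$, and make $T(k-r)$ independent draws. Each draw adds column $j\notin S$ with probability $y_j/(k-r)$, and adds nothing with the remaining probability. Every row sum has mean at least $T$. By Lemma 1, it is nonpositive with probability at most $\exp(-T/(2(k-r)))<1/m$. So some outcome is feasible, and it has size at most $Tk$. ∎

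The constant in Theorem 12 is also optimal, as is the order of the exponent in its size bound.

**Proposition 16** *Consider costs $\mathbf w\ge\mathbf 1$ and an integer $k\ge1$.*

*(a) If $\mathbf x\ge\mathbf 0$, $A\mathbf x\ge\mathbf 1$ and $\mathbf w\cdot\mathbf x\le k$, then some integer solution costs at most $(2+o(1))k^2\ln m$, as $m\to\infty$.*

*(b) There is a linear relaxation of size $(n+1)^{O(k)}$, independent of $\mathbf w$, whose value is at most $k$ only if some integer solution costs at most $k$.*

**Proof:** (a) Let $T=\lceil2k\ln(m\ln m)\rceil$. Make $Tk$ draws, each adding column $j$ with probability $x_j/k$. The expected cost is at most $Tk$. By Lemma 1, the result is infeasible with probability at most $1/\ln m$. So some feasible outcome costs at most $Tk/(1-1/\ln m)$.

(b) Take the convex hull of the integer solutions of size at most $k$ and the vectors $(k+1)\mathbf e_j$, and add the nonnegative orthant. This set contains every integer solution, and it has at most $(n+1)^k+2n$ generating points and rays. The minimum cost is attained at a generating point, and each $(k+1)\mathbf e_j$ costs more than $k$. ∎
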